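# Efficient Resource Allocation with Randomly Perturbed Non-Concave Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of an integer resource among $n$ separable objective functions with values in $[0,1]$, when unused resource may be discarded. The functions consist of $S$ convex or concave segments in total. They are chosen by an adversary, and the segments are then perturbed by independent noise of density at most $\phi$. We show that the aggregated function has $O(\phi nS)$ segments in expectation, however finely the resource is divided, and that this is tight for $S=2n$ and $2\le\phi\le2^{n/2}$.

For step functions, we compute the whole aggregated function in expected time $O(\phi nS\log^2(\phi S))$. A single optimal allocation is then found with high probability in expected time $O((\phi S)^{5/4}\log^4N)$, where $N$ is the total length of the domains. The special case of the knapsack problem had a smoothed bound of $O(\phi n^3)$. For concave segments we obtain a larger polynomial bound, again with only logarithmic factors in $N$.

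## 1 Introduction

### 1.1 The Problem

We are given objective functions $f_1,\dots,f_n$, where $n\ge2$ and $f_i$ is defined on $\{0,\dots,I_i\}$ with $I_i\ge1$. Put $N=\sum_i I_i$. The *aggregated function* is

$$F(r)=\max\Big\{\sum_i f_i(x_i):\ \sum_i x_i\le r\Big\},\qquad r=0,\dots,N. \tag{1}$$

We call $r$ the *budget*. Two tasks are of interest:

- Compute $F$ for all budgets.
- Compute an optimal allocation for one given budget.

Andersson and Ygge [2001] proposed measuring a function by the number of *segments*, that is, intervals on which it is convex or concave, into which its domain can be divided. They gave an aggregation algorithm whose cost depends on this number. Their experience was that segment counts usually just add up under aggregation, and they expected that in many applications the counts do not grow with the precision.

Neither statement holds in the worst case. Functions with a single jump each, at $2^i$ and of height proportional to $2^i$, have an aggregate with exponentially many segments. We ask what happens once such exact coincidences are removed by noise.

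**Definition 1** In a *$\phi$-perturbed instance*, an adversary chooses the functions and divides their domains into $S$ disjoint segments in total. Each segment is marked as concave or convex, and linear segments are marked as concave. Then:

- Each segment $\sigma$, except the first of its function, is shifted vertically by a random amount $\xi_\sigma$.
- On each convex segment $\sigma=[a..b]$, a random tilt $\eta_\sigma(x-a)/(b-a)$ is also added.

The variables $\xi_\sigma$ and $\eta_\sigma$ are independent. The adversary chooses their densities, which must be bounded by $\phi\ge1$. All resulting function values must lie in $[0,1]$.

The positions of the segments are not perturbed, and our algorithms need not know $\phi$. Running times count arithmetic operations and comparisons at unit cost.

If all segments are constant, we speak of *step functions*. This case is the multiple-choice knapsack problem with arbitrary weights and perturbed profits. It includes arbitrary tables with independently perturbed entries. With two steps per function, the first of value zero, it is the usual smoothed model of the 0-1 knapsack problem.

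### 1.2 Main results

Our main tool is a way to take the maximum of two monotone functions while reading only a small part of either. It gives the following two theorems.

**Theorem 1** *For a $\phi$-perturbed instance with step functions, all steps of $F$ can be listed in expected time $O(\phi nS\log^2(\phi S))$.*

**Theorem 2** *For a $\phi$-perturbed instance with step functions, a budget chosen independently of the noise, and a constant $c\ge2$, a randomized algorithm finds an optimal allocation with probability at least $1-N^{-c}$. Its expected running time is*

$$O\big(\phi S\cdot\min\{\sqrt n,(\phi S)^{1/4}\}\cdot\log^4N\big).$$

The next theorem treats general segments. Part (b) shows that Theorem 1 is optimal for the knapsack problem up to its logarithmic factors. Part (c) gives a condition under which the number of segments is linear in $S$. We write $\Delta f(x)=f(x+1)-f(x)$ and $I=\max_i I_i$.

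**Theorem 3**

*(a) For every $\phi$-perturbed instance, the expected number of segments of $F$ is $O(\phi nS)$.*

*(b) For $2\le\phi\le2^{n/2}$, there are $\phi$-perturbed instances with two steps per function for which this expectation is $\Omega(\phi n^2)$.*

*(c) Add to a $\phi$-perturbed instance a fixed concave function $f_0$, defined on all integers, such that $\Delta f_0(x)-\Delta f_0(x+I+2)\le\delta$ for all $x$. Require $x_0+\dots+x_n=r$. Then the aggregated function has $O(1+\phi S\delta|T|)$ segments in expectation on any fixed interval $T$ of budgets.*

As an example of (c), let $f_0$ aggregate $m\le I$ consumers, each with the utility $-(x/I-\tfrac12)^2$ on all integers. Then $\delta=O(1/(mI))$. An interval of $O(mI)$ budgets therefore carries only $O(\phi S)$ segments in expectation.

**Theorem 4** *Consider a $\phi$-perturbed instance in which all segments are concave, their ends are given, and a function value can be looked up in constant time. In expected time $O(\phi n^2S^2\log^{O(1)}N)$ one can compute a description of $F$ from which an optimal allocation for any budget follows in $O(n\log N)$ time.*

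### 1.3 A note on earlier work

The algorithm of Nemhauser and Ullmann [1969] lists the steps of $F$ for the knapsack problem by adding one item at a time. Beier and Vöcking [2004a] proved that it takes expected polynomial time on perturbed instances. Beier, Röglin and Vöcking [2007] bounded the expected number of steps by $O(\phi n^2)$, which gives the running time $O(\phi n^3)$; see also the survey [Röglin, 2020]. This is the best bound we know to have been stated for arbitrary weights. Theorem 1 lowers it to $\phi n^2$, and Theorem 2 to $(\phi n)^{5/4}$ for one budget, apart from the logarithmic factors. Near-linear time is known when the weights are uniformly random as well [Beier and Vöcking, 2004b].

Recent worst-case algorithms are polynomial in the largest weight or profit [Pawlewicz, 2026; Vaughn, 2026; Zhou, 2026]. Such algorithms can be applied to perturbed instances after rounding the profits [Beier and Vöcking, 2006]. The standard analysis needs rounded profits of order at least $\phi n$, and the exponent of the largest profit in [Zhou, 2026] is about $1.834$.

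Several of our ingredients are borrowed:

- The counting in Lemma 3 adapts an idea of Beier, Röglin and Vöcking.
- Theorem 3(b) is essentially due to Beier and Vöcking [2004a] and Brunsch and Röglin [2011]. We include a proof for completeness.
- Algorithm 1 resembles adaptive merging of sorted lists [Demaine *et al.*, 2000].
- Narrowing a dynamic program by a random order or partition appears in [Bringmann and Cassis, 2023; He and Xu, 2024; Vaughn, 2026].

What is new is the analysis of the merge under noise, its use with shared data, and the treatment of non-constant segments.

## 2 The Aggregation Algorithm

A *staircase* is a non-decreasing step function on the integers that equals $-\infty$ before its first step. Its *corners* are the pairs $(r,A(r))$ with $A(r)>A(r-1)$.

We store the first corner explicitly. The differences between consecutive corners are stored in a balanced tree, with sums over subtrees. A staircase is translated, horizontally or vertically, by changing its first corner. With at most $M$ corners, each of the following takes $O(\log M)$ time:

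- evaluating the staircase;
- finding the first position where it exceeds a given value;
- extracting its restriction to an interval;
- concatenating two consecutive pieces.

The last two operations are the usual splitting and joining of balanced trees. We perform them by path copying [Driscoll *et al.*, 1989], so the operands remain available. A corner of height zero created at a joint is dropped.

Let $A$ and $B$ be staircases and let $\xi$ be a number. Algorithm 1 computes $\max(A,B+\xi)$.

```
Let r be the first position where both A and B are finite
Output the part before r of the staircase that starts first
While r < ∞
    Let U be the larger of A and B+ξ at r, and U' the other
    Let r' be the first position with U'(r') > U(r), or ∞
    Append the restriction of U to [r, r') to the output
    r ← r'
```
Algorithm 1: THE MAXIMUM OF TWO STAIRCASES.

**Lemma 1** *Algorithm 1 is correct. If $A$ and $B$ have $M$ corners together, each round takes $O(\log M)$ time.*

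**Proof.** For $r\le t<r'$ we have $U'(t)\le U(r)\le U(t)$, so the appended piece is right. Every corner of the output is a corner of $A$ or of $B+\xi$. Hence no tree has more than $M$ corners. □

**An Example** Let $A$ have the corners $(0,0),(2,3),(4,4),(6,5),(10,9)$, and let $B+\xi$ have the corners $(1,1),(3,2),(7,7),(8,8)$. The rounds start at $1$, $2$, $7$ and $10$. The second round copies three corners of $A$ as one piece.

The algorithm is slow only where the two functions are close. The next lemma shows that a random $\xi$ makes this rare.

**Lemma 2** *Let $A$ and $B$ be fixed staircases with $M$ corners together. Suppose that the finite values of each lie in an interval of length $R\ge1$. If $\xi$ has density at most $\phi$, the expected number of rounds is $O(\phi R\log(MR))$.*

**Proof.** Call $|A(r)-B(r)-\xi|$ the *lead* of a round that starts at $r$. Put $V=A+B$, a non-decreasing function that does not depend on $\xi$. Between the start of a round and the start of the next, the smaller function grows by more than the lead. Hence so does $V$.

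Fix $\varepsilon\le R$ and consider the rounds with lead in $[\varepsilon,2\varepsilon)$. Divide the positions where $V$ is finite into cells according to $\lfloor V(r)/\varepsilon\rfloor$. There are at most $2R/\varepsilon+2$ cells, and each contains the start of at most one such round.

Both $A$ and $B$ are non-decreasing, so $A-B$ varies by less than $\varepsilon$ within a cell. If such a round starts in a cell, then $\xi$ is within $3\varepsilon$ of the value of $A-B$ at the first position of that cell. This has probability at most $6\phi\varepsilon$. The expected number of these rounds is therefore at most

$$(2R/\varepsilon+2)\cdot6\phi\varepsilon\le24\phi R.$$

The values $\varepsilon=2^j/M\le R$, $j\ge0$, cover all leads from $1/M$ to $R$. There are $O(\log(MR))$ of them. A round with lead above $R$ is the last one. Finally, every round starts at one of the $M$ corners, and at each of these the lead is below $1/M$ with probability at most $2\phi/M$. □

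Now let the steps of $f_i$ start at $0=w_{i1}<w_{i2}<\cdots$ and have the values $p_{i1},p_{i2},\dots$ Since resource may be discarded, only the amounts $w_{ij}$ need be considered. Algorithm 2 computes the aggregate $F_i$ of $f_1,\dots,f_i$ for every $i$.

```
F_0 ← the staircase with the single corner (0,0)
For i = 1, ..., n
    H ← F_{i-1} + p_{i1}
    For every further step j of f_i
        H ← max(H, F_{i-1}(· − w_{ij}) + p_{ij})    // Algorithm 1
    F_i ← H
```
Algorithm 2: AGGREGATION OF STEP FUNCTIONS.

If $(w,v)$ is a corner of $F_i$, then $(w-w_{ij},v-p_{ij})$ is a corner of $F_{i-1}$ for some $j$. All versions are kept, so an allocation can be traced back with $O(S)$ searches.

## 3 Counting Convex and Concave Segments

In this section we treat discarded resource as an extra function $f_0$, equal to zero on the non-negative integers, and require $x_0+\dots+x_n=r$. Theorem 3(c) then differs from Eq. (1) only in the choice of $f_0$.

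We also consider *restricted problems*, in which each $x_i$, $i\ge1$, must lie in a fixed set containing $0$.

### 3.1 Changes of Segment

**Definition 2** A *test* consists of a function $f_i$, two sets $X$ and $Y$ of amounts, and a noise variable $\zeta$. There are two kinds:

1. $X$ is a segment $\sigma$ other than the first, $Y$ is the rest of the domain, and $\zeta=\xi_\sigma$.
2. $X=\{b\}$ and $Y=\{a\}$ for a convex segment $\sigma=[a..b]$, and $\zeta=\eta_\sigma$.

A test *switches* at $r$ if one of the budgets $r$ and $r+1$ has an optimal allocation with $x_i\in X$, and the other has one with $x_i\in Y$.

There are at most $2S$ tests. For a given test, let $A(r)+\zeta$ be the best value with $x_i\in X$, and let $B(r)$ be the best value with $x_i\in Y$. Neither $A$ nor $B$ depends on $\zeta$.

Suppose that both are finite at $r$. A switch at $r$ then places $\zeta$ between $B(r)-A(r)$ and $B(r+1)-A(r+1)$. Given all other noise variables, we get

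$$\Pr[\text{the test switches at } r]\le\phi\,|\Delta A(r)-\Delta B(r)|. \tag{2}$$

**Lemma 3** *In problem (1), and in any restriction of it, the expected total number of switches is at most $6\phi nS$.*

**Proof.** Both $A$ and $B$ are non-decreasing, and the finite values of each lie in an interval of length $n$. The right-hand sides of (2) therefore sum to at most $2\phi n$. A switch not covered by (2) requires $r+1$ to be the first budget at which both functions are finite. Each test thus contributes at most $2\phi n+1\le3\phi n$. □

**Lemma 4** *In the setting of Theorem 3(c), and in any restriction of it, a test switches at a given budget with probability at most $\phi\delta$.*

**Proof.** If the restriction excludes $X$ or $Y$, the test never switches. Otherwise $A$ and $B$ are finite everywhere. Choose allocations $x$ attaining $A(r+1)+\zeta$ and $y$ attaining $B(r)$, with $|x_0-y_0|$ as small as possible.

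Suppose that $x_0>y_0+I+1$. The totals of $x$ and $y$ differ by one, and $|x_i-y_i|\le I$. Hence some $l\notin\{0,i\}$ has $d=y_l-x_l\in[1..I]$. Exchange $x_l$ and $y_l$, lower $x_0$ by $d$, and raise $y_0$ by $d$. Both allocations remain feasible. By concavity of $f_0$ the sum of their values does not fall, so both remain optimal. But $|x_0-y_0|$ has decreased, a contradiction. The case $y_0>x_0+I+1$ is symmetric.

Thus $|x_0-y_0|\le I+1$. Taking one unit from $x_0$ shows that $\Delta A(r)\le\Delta f_0(x_0-1)$. Adding one unit to $y_0$ shows that $\Delta B(r)\ge\Delta f_0(y_0)$. Hence $\Delta A(r)-\Delta B(r)\le\delta$. The same holds with $A$ and $B$ exchanged, and (2) gives the lemma. □

### 3.2 Concave and Convex Segments

Call an allocation *pure* if no $x_i$ lies in the interior of a convex segment. Allowing only pure allocations gives a restricted problem, whose aggregated function we denote by $P$.

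The *label* of a pure allocation records, for each $i\ge1$, the concave segment or the end of a convex segment that it uses. Let $G_\ell(r)$ be the best value with label $\ell$. It aggregates concave functions, so it is concave where it is finite.

**Lemma 5** *Suppose that on an interval $T$ of budgets there are $Z$ switches in the full problem and $Z'$ in the pure problem. Then $F$ has at most $2Z+2Z'+3$ segments on $T$.*

**Proof.** Call a budget $r$ pure if $F(r)=P(r)$. If $r$ is not pure, an optimal allocation has some $x_i$ inside a convex segment. Moving $x_i$ by $\pm1$ gives $F(r-1)+F(r+1)\ge2F(r)$. So $F$ is convex on every run of non-pure budgets.

Choose for each $r$ a label attaining $P(r)$. A change of label is a switch in the pure problem. Hence $T$ splits into at most $Z'+1$ *blocks* of constant label. On a run of pure budgets within a block, $F$ equals some $G_\ell$ and is concave. It remains to count the maximal runs of this kind.

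Let $r$ be pure and $r+1$ non-pure, both in a block with label $\ell$. Take an optimal allocation $x$ for $r+1$ with as few functions as possible inside convex segments. There is only one such function. Indeed, if there were two, the value would be convex in the amount moved between them, and we could move resource without loss until one reached an end of its segment. Let this function be $f_i$, and put $u=x_i$.

If $x$ and $\ell$ place some function in different segments, or at different ends of the same convex segment, then a test of the full problem switches at $r$.

Otherwise $x$ agrees with $\ell$, except that $\ell$ uses an end $e$ of the segment containing $u$. Let $G$ aggregate all functions but $f_i$, including $f_0$, restricted as in $\ell$. It is concave, and its domain is unbounded to the right. Put

$$\psi(t)=f_i(u)+G(t-u)-f_i(e)-G(t-e).$$

Since $r+1$ is not pure, $\psi(r+1)>0$. If $e>u$, then $\psi$ is finite and non-increasing from $r$ on. This is impossible, because $\ell$ is optimal at $r$ and so $\psi(r)\le0$. Hence $e<u$. Then $\psi$ is finite and non-decreasing from $r+1$ on, and $F(t)>G_\ell(t)$ for all $t>r$. The block therefore contains no further pure budget.

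So every pure run, except the last of its block, ends with a switch. There are at most $Z+Z'+1$ pure runs, and they leave at most $Z+Z'+2$ runs of non-pure budgets. □

### 3.3 Instances with Many Segments

**Lemma 6** *For $2\le\phi\le2^{n/2}$, there is a $\phi$-perturbed knapsack instance with even weights for which $F$ has $\Omega(\phi n^2)$ corners in expectation.*

**Proof.** Give item $i$ the weight $2^i$, which exceeds the sum of the earlier weights. Let $\mathcal D$ be the set of amounts by which the corner values fall short of the largest one. Initially $\mathcal D=\{0\}$. Adding an item of profit $p$ replaces $\mathcal D$ by the disjoint union of $\mathcal D\cap[0,p)$ and $\mathcal D+p$. Put $h=\lfloor\log_2\phi\rfloor-1$ and $m=\lfloor(n-h)/2\rfloor\ge n/4$.

The first $m$ profits are uniform on $[0,1/\phi]$. After $k$ of them, $\mathrm E|\mathcal D\cap[0,\gamma)|=1+k\phi\gamma$ for $0<\gamma\le1/\phi$. This follows by induction. The expectation after the next item is $2+k\phi\gamma$ if $p<\gamma$, and it is unchanged otherwise.

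Put $\gamma_j=(2^{j+1}-1)/\phi$. The next $h$ profits are uniform on $[\gamma_j,\gamma_j+1/\phi]$, for $j=0,\dots,h-1$. Each of them turns every element of $\mathcal D\cap[0,\gamma_j)$ into two elements of $[0,\gamma_{j+1})$. Afterwards $\mathrm E|\mathcal D\cap[0,\gamma_h)|\ge2^hm\ge\phi m/4$.

The remaining profits, at least $m$ of them, are uniform on $[1-1/\phi,1]$. They are at least $\gamma_h$. Each therefore preserves $\mathcal D\cap[0,\gamma_h)$ and increases $|\mathcal D|$ by at least the size of that set. □

## 4 Proof of Theorems 1 and 3

Theorem 3(a) follows from Lemmas 3 and 5, and Theorem 3(c) from Lemmas 4 and 5.

For Theorem 3(b), take the instance of Lemma 6. Any two positive values of $\Delta F$ are separated by a zero. A convex or concave segment thus contains at most one jump, and at most one more lies between two adjacent segments. The number of segments is therefore at least half the number of jumps.

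For Theorem 1, consider the call of Algorithm 1 that adds step $j$ of $f_i$. Its operands $H$ and $F_{i-1}(\cdot-w_{ij})$ do not depend on $p_{ij}$, and their finite values lie in $[0,n]$. Given the operands, Lemmas 1 and 2 bound the expected cost by $O(\phi n\log^2(Mn))$.

Up to translation, each operand is the aggregated function of a restricted problem with at most $n$ functions. Each of its jumps is a switch, so $\mathrm EM=O(\phi nS)$ by Lemma 3. By Jensen's inequality, the call costs $O(\phi n\log^2(\phi S))$ in expectation. There are fewer than $S$ calls, and a final traversal lists the corners of $F$. □

## 5 A Single Budget

Fix a budget $r\ge1$. By Lemma 2, a call of Algorithm 1 costs time roughly proportional to the range of the values involved. We will confine these values to a short window. The window depends on the noise, whereas Lemma 2 needs operands that do not depend on $\xi$. We therefore choose the window so that changing one profit can move it in only a few ways.

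### 5.1 Choosing a Price

For a price $\lambda\ge0$, let

$$L(\lambda)=\lambda r+\sum_i\max_j(p_{ij}-\lambda w_{ij}).$$

Let $q_i$ be the value $p_{ij}$ of the first step attaining the $i$th maximum. Let $c_i$ be the margin between the largest and second largest of the numbers $p_{ij}-\lambda w_{ij}$, with $c_i=\infty$ if $f_i$ has one step. For every feasible allocation, the margins of the functions that leave their maximizing step sum to at most $L(\lambda)$ minus the value of the allocation.

The function $L$ is convex, and its minimum is the value of the linear relaxation. That relaxation has an optimum in which at most one function is fractional [Kellerer *et al.*, 2004, Chapter 11]. Hence

$$F(r)\le\min L\le F(r)+1.$$

A minimizer $\lambda^*$ satisfies $\lambda^*r\le L(\lambda^*)\le L(0)\le n$. Rounding $\lambda^*$ up to a multiple of $1/r$ raises $L$ by at most one. So we consider only the prices $g/r$, for $g=0,\dots,n$.

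Let $J$ be the interval of those $g$ for which $L(g/r)$ is within $2$ of the least of these $n+1$ values. We choose three parameters:

- $\lambda=g/r$, where $g$ is the element of $J$ divisible by the highest power of two. If $0\in J$, we take $g=0$.
- $K$ is the least power of two above $k(\lambda)$. Here $k(\lambda)$ is the largest number of margins that have sum at most $4$.
- $D=\lfloor L(\lambda)-\sum_iq_i\rfloor$.

Binary search and sorting find them in $O(S\log n)$ time. Since $F(r)\le L(\lambda)\le F(r)+4$, an optimal allocation leaves the maximizing step in fewer than $K$ functions. Moreover,

$$\Big|F(r)-\sum_iq_i-D\Big|\le4. \tag{3}$$

**Lemma 7** *Let one value $p_{ij}$ vary over $[0,1]$ while all others are fixed. Then $(\lambda,K,D)$ takes $O(\log n)$ values. If $K^*$ is the largest $K$ among them, then, over the remaining noise, $\mathrm EK^*=O(\min\{n,\sqrt{\phi S}\})$.*

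**Proof.** When $p_{ij}$ increases, each value of $L$ increases by between $0$ and $1$. Hence an index $g_0$ that minimizes $L(g/r)$ for one value of $p_{ij}$ belongs to $J$ for all values.

Suppose that the chosen $g$ is an odd multiple of $2^h$. The neighbouring multiples $g\pm2^h$ are divisible by $2^{h+1}$, so they lie outside $J$. Thus $|g-g_0|<2^h$. This leaves $O(\log n)$ prices.

For a fixed price, only one margin changes. Hence $k(\lambda)$ changes by at most one, as do $L(\lambda)$ and $\sum_iq_i$. This leaves $O(1)$ pairs $(K,D)$ for each price. It also shows that $K^*\le2\max_gk(g/r)+4$, whatever value of $p_{ij}$ is used on the right.

Clearly $k(\lambda)\le n$. Now fix $g$, put $\gamma=(\phi S)^{-1/2}$, and let $Y_g$ be the number of margins that are at most $\gamma$. Then $k(g/r)\le Y_g+4/\gamma$.

If $c_l\le\gamma$, then for some step $s$ other than the first, $p_{ls}-\lambda w_{ls}$ is within $\gamma$ of the maximum over the other steps. For each $s$ this has probability at most $2\phi\gamma$. So $Y_g$ is a sum of independent indicators with mean at most $2\sqrt{\phi S}$, and

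$$\mathrm E\max_gY_g\le\ln\sum_g\mathrm Ee^{Y_g}\le\ln(n+1)+2(e-1)\sqrt{\phi S}=O(\sqrt{\phi S}).\qquad\square$$

### 5.2 Proof of Theorem 2

Draw independent uniform numbers $\tau_i\in[0,1]$, and renumber the functions so that $\tau_1<\dots<\tau_n$. Put

$$m_i=\sum_{l\le i}q_l+\tau_iD,\qquad\rho=5+\sqrt{cK\ln N}.$$

Run Algorithm 2, but after computing $F_i$ remove all corners whose values lie outside $[m_i-\rho,m_i+\rho]$. This takes two splits. Return the allocation of the last corner of $F_n$ at or before $r$. If there is no such corner, or some $F_i$ becomes empty, return the zero allocation.

*Correctness.* Fix an optimal allocation that uses the amounts $w_{ij}$, independently of the $\tau_i$. Let $d_l$ be its value in $f_l$ minus $q_l$. Then $|d_l|\le1$, and fewer than $K$ of the $d_l$ are non-zero.

Consider one function, before the renumbering, and condition on its number $\tau$. The sum over the other functions of $d_l(\mathbf 1[\tau_l<\tau]-\tau)$ has independent terms of mean zero. By Hoeffding's inequality, its absolute value exceeds $\sqrt{cK\ln N}$ with probability at most $2N^{-2c}$. The function itself contributes at most one.

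Let $W_i$ and $V_i$ be the resource and the value of the optimal allocation on the first $i$ functions. By (3) and a union bound, $|V_i-m_i|\le\rho$ holds for all $i$, except with probability $2nN^{-2c}\le N^{-c}$.

In that event we show by induction that $F_i(W_i)=V_i$. Before corners are removed, the hypothesis for $i-1$ gives $F_i(W_i)\ge V_i$. A larger value would come from an actual allocation to the first $i$ functions, and would improve the optimum. The corner that determines $F_i(W_i)$ thus has value $V_i$, and it is kept. Hence $F_n(r)=F(r)$.

*Running time.* Consider the call that adds the step with value $p_{ij}$. Condition on all $\tau_l$ and on all other profits.

If the algorithm is run with a *fixed* triple $(\lambda,K,D)$, the operands of this call do not depend on $p_{ij}$. Their finite values lie in an interval of length $2\rho+1$, and each has at most $N+1$ corners. By Lemmas 1 and 2, the expected cost of the call is $O(\phi\rho\log^2N)$.

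The actual cost is at most the sum of these costs over the $O(\log n)$ triples of Lemma 7. Its expectation is therefore $O(\phi\sqrt{K^*}\log^4N)$. We average over the other profits, using Lemma 7 and Jensen's inequality, and sum over the fewer than $S$ calls. □

## 6 Concave Segments

We now prove Theorem 4. All allocations are pure. Two different labels differ in an independently shifted segment, so with probability one each budget has a unique optimal label.

We describe an aggregated function on $[0..N]$ by its maximal intervals of constant label, together with these labels. By Lemma 3, each description that occurs below has expected length $O(\phi nS)$.

Evaluating $G_\ell(r)$ is a concave allocation problem. It is solved in $O(n\log N)$ time by the algorithm of Frederickson and Johnson [1982], which also gives the allocation.

**Lemma 8** *Given a description of $F_{i-1}$ with $q$ intervals and a concave segment $g$ of $f_i$, a description of their aggregate can be computed in $O(qn\log^3N)$ time.*

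**Proof.** For a budget $r$, consider the smallest $u$ that maximizes $F_{i-1}(u)+g(r-u)$. Since $g$ is concave, this $u$ is non-decreasing in $r$. This is the standard monotonicity used in matrix searching [Aggarwal *et al.*, 1987]. Within one interval of the description the expression is concave in $u$, so the best $u$ there is found by binary search in $O(n\log^2N)$ time.

Find the first best interval for the middle budget. Then recurse on the smaller budgets with the intervals up to and including that one, and on the larger budgets with the intervals from that one on. Stop when a single interval remains. Its label, extended by $g$, is optimal for all budgets of that subproblem.

There are $O(\log N)$ levels. On each level, consecutive subproblems share at most one interval, so $O(q)$ searches suffice. □

Apply Lemma 8 to every segment of $f_i$, leaving out its shift $\xi_\sigma$. Then combine the results one at a time, as in Algorithm 2, now adding the shifts.

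Both operands of a combination are non-decreasing on $[0..N]$ and independent of the shift being added. Lemma 2 therefore applies with $M\le2(N+1)$ and $R=n$, and gives $O(\phi n\log N)$ rounds in expectation. Each round is carried out by binary search with $O(\log N)$ evaluations. The new description is assembled by scanning the two old ones and joining adjacent intervals with equal labels.

Each of the $S$ segments thus costs $O(\phi n^2S\log^{O(1)}N)$ expected time. □

## 7 Conclusions and Future Work

After a random perturbation of the segments, the expected number of segments of an aggregated function is polynomial and independent of the precision. It is linear in $S$ when a sufficiently elastic concave participant is present, in the sense of Theorem 3(c). This gives conditions under which the behaviour observed by Andersson and Ygge provably holds. For step functions, the whole aggregate can be computed within logarithmic factors of the general size bound.

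Three questions remain open:

- For constant $\phi$, can a single budget be handled in near-linear expected time? Our exponent $5/4$ comes from the width of the window in Section 5.
- Can concave segments be handled as fast as steps? Theorem 4 is slower than Theorem 1 by a factor of about $nS$.
- For convex segments we have bounded only the size of the aggregate. Is there an algorithm of matching cost?
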